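# A Short Convergence Proof for Counterfactual Mean Embeddings

Claude

*Autonomous unpublished manuscript*

**Abstract.** The counterfactual mean embedding (CME) represents, in a reproducing kernel Hilbert space, the outcome distribution that a change of covariate distribution would produce. Muandet, Kanagawa, Saengkyongam and Marukatat proved that a kernel ridge estimator of the CME is consistent, and derived its convergence rate under two smoothness conditions. We give a short, self-contained proof of both results under the same assumptions. The proof compares the weights of the estimator with a regularized density ratio, using one quadratic inequality and the variance of a sample mean. It also yields a finite-sample bound, consistency for a wider range of regularization constants, and a faster rate.

## 1. Introduction

A hospital that knows how its untreated patients fared may ask how its treated patients would have fared without treatment. The two groups usually differ in their covariates, so the recorded outcomes must be reweighted. Muandet et al. (2021) do this with weights from kernel ridge regression, and obtain an estimate of the kernel mean of the whole counterfactual distribution.

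Their main result (Theorem 13) is a convergence rate that depends on the smoothness $\alpha$ of the density ratio between the two groups and the smoothness $\beta$ of the outcome model. Either kind of smoothness is enough for a polynomial rate. A companion result (Theorem 8) gives consistency with neither. The proofs rest on ten auxiliary lemmas, and their length has two main sources.

**Operator perturbation.** The estimator is rewritten in terms of empirical covariance operators, and each empirical factor is perturbed separately. This calls for the factorization theorem of Baker (1973), the spectral theory of Steinwart and Scovel (2012), and identities among fractional powers of three operators.

**Expansion of the bias.** The squared approximation error is expanded into three terms, which are then compared through double eigenfunction series.

We avoid both steps by working with the weights directly. The resulting proof has three features.

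1. The stochastic error is controlled by a deterministic inequality for the linear system that defines the weights (Lemma 6), followed by a variance computation. No covariance operator or smoothness condition enters.
2. The squared approximation error is kept as a single quadratic form, and is bounded by one application of the Cauchy–Schwarz inequality.
3. The conclusions contain the original ones. With $s=\alpha+\beta$, a different regularization constant also gives the rate $n^{-s/(1+2s)}$, which is faster whenever $s>0$.

Beyond elementary facts, we use only the spectral theorem for compact self-adjoint operators. Sections 2 and 3 set up kernel means and the estimator, Section 4 states the results, and Section 5 compares the two proofs. Appendices A and B contain the complete argument.

### 1.1 Related Work

**Convergence of the CME estimator.** The closest work is that of Muandet et al. (2021), which builds on the analysis of the kernel sum rule by Fukumizu et al. (2013). We keep its division into stochastic and approximation errors, its regularized density ratio, and its standard spectral estimates of the regularization error. Singh et al. (2020) and Zenati et al. (2025) obtain rates for related plug-in estimators by first estimating the conditional mean operator. They assume a well-specified outcome model, which is not assumed here. We know of no second proof of the original theorem in its full generality.

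**Balancing weights.** It is known that averaged kernel ridge predictions give covariate balancing weights, and that these weights estimate the density ratio (Hirshberg et al., 2019; Kallus, 2020; Hirshberg and Wager, 2021; Singh, 2021). The corresponding density ratio estimator is studied by Kanamori et al. (2012). We take the idea of comparing estimated with ideal weights from this literature and from Yu and Szepesvári (2012). A bias term whose exponent is the sum of two smoothness indices already appears in Hirshberg et al. (2019, Theorem 3). That result concerns scalar outcomes, a bounded density ratio and a regression function in the RKHS, and it imposes bounds on eigenvalues and eigenfunctions.

**Regularized least squares.** Smale and Zhou (2007) substitute the population ridge solution into the empirical normal equation and observe that the residual is a centered sample mean. Our treatment of the stochastic error applies their device to the density ratio. Our contribution is to combine these ideas into a short proof that needs none of the additional assumptions above.

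## 2. Preliminaries

Let $k$ and $\ell$ be measurable positive definite kernels on measurable spaces $\mathcal X$ and $\mathcal Y$, with reproducing kernel Hilbert spaces (RKHSs) $\mathscr H$ and $\mathscr F$. Throughout, the kernels are bounded: $k(x,x)\le\kappa_k^2$ and $\ell(y,y)\le\kappa_\ell^2$. We record two facts for $k$, which hold equally for $\ell$.

Let $(a,X)$ be a random pair in $\mathbb R\times\mathcal X$ with $\mathbb E a^2<\infty$. The weighted kernel mean $\nu=\mathbb E[a\,k(\cdot,X)]$ is the element of $\mathscr H$ such that $\langle \nu,v\rangle_{\mathscr H}=\mathbb E[a\,v(X)]$ for all $v\in\mathscr H$. It exists by the Riesz representation theorem, and it equals the Bochner integral whenever the latter is defined. Taking $v=k(\cdot,x)$ gives $\nu(x)=\mathbb E[a\,k(x,X)]$. Taking $v=\nu$ then gives

$$
\|\nu\|_{\mathscr H}^2=\mathbb E[a\tilde a\,k(X,\tilde X)]\le\kappa_k^2\,\mathbb E a^2, \tag{1}
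$$

where $(\tilde a,\tilde X)$ is an independent copy of $(a,X)$.

For $n$ independent copies $(a_i,x_i)$, expanding the square shows that their sample mean has mean squared error $(\mathbb E[a^2k(X,X)]-\|\nu\|_{\mathscr H}^2)/n$. By Jensen's inequality,

$$
\mathbb E\Big\|\frac1n\sum_{i=1}^n a_i\,k(\cdot,x_i)-\nu\Big\|_{\mathscr H}\le\kappa_k\sqrt{\frac{\mathbb E a^2}{n}}. \tag{2}
$$

## 3. Counterfactual Mean Embeddings

Let $(X_0,Y_0)$ be the covariate and outcome of a control subject, and let $X_1$ be the covariate of a treated subject. Write $P$ and $Q$ for the distributions of $X_0$ and $X_1$. The CME, denoted by $\mu_{Y\langle0|1\rangle}$ in Muandet et al. (2021), is

$$
\mu:=\iint \ell(\cdot,y)\,\mathrm d\mathbb P_{Y_0|X_0}(y|x)\,\mathrm dQ(x)\in\mathscr F. \tag{3}
$$

Given observations $(x_i,y_i)_{i=1}^n$ of $(X_0,Y_0)$, observations $(x'_j)_{j=1}^m$ of $X_1$, and a constant $\varepsilon>0$, their estimator is $\hat\mu:=\sum_{i=1}^n w_i\,\ell(\cdot,y_i)$, where the weights solve

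$$
\sum_{j=1}^n k(x_i,x_j)\,w_j+n\varepsilon\,w_i=\frac1m\sum_{j=1}^m k(x_i,x'_j),\qquad i=1,\dots,n. \tag{4}
$$

The solution exists and is unique because the kernel matrix is positive semidefinite.

## 4. Convergence Analysis

We write $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle_2$ for the norm and inner product of both $L_2(P)$ and $L_2(P\otimes P)$.

### 4.1 Consistency

The basic conditions are those of Muandet et al. (2021, Assumption 2), with $m=n$ relaxed to $m\ge n$.

**Assumption 1.**

- (i) The kernels $k$ and $\ell$ are bounded, as in Section 2.
- (ii) $\mathscr H$ is dense in $L_2(P)$.
- (iii) $Q$ has a density $g=\mathrm dQ/\mathrm dP$, and $g\in L_2(P)$.
- (iv) Each of the samples $(x_i,y_i)_{i=1}^n$ and $(x'_j)_{j=1}^m$ is i.i.d., and $m\ge n$.

The two samples may depend on each other. The following theorem is proved in Appendix B.2.

**Theorem 1 (Consistency).** *Under Assumption 1, let $\varepsilon=\varepsilon_n$ satisfy $\varepsilon_n\to0$ and $n\varepsilon_n\to\infty$. Then $\mathbb E\|\hat\mu-\mu\|_{\mathscr F}\to0$. In particular, $\|\hat\mu-\mu\|_{\mathscr F}\to0$ in probability.*

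**Remark 2.** This contains Theorem 8 of Muandet et al. (2021), which requires $n^{1/2}\varepsilon_n\to\infty$.

### 4.2 Convergence Rates

Smoothness is measured by the integral operator $T\phi=\int k(\cdot,x)\phi(x)\,\mathrm dP(x)$ on $L_2(P)$. Under Assumption 1, $L_2(P)$ has a finite or countable orthonormal basis $(e_i)$ with $Te_i=\lambda_ie_i$ and $\lambda_i>0$ (Appendix A.1). Write $(\phi\otimes\psi)(x,\tilde x)=\phi(x)\psi(\tilde x)$. For $t\ge0$, define bounded self-adjoint operators on $L_2(P)$ and $L_2(P\otimes P)$ by

$$
T^te_i=\lambda_i^te_i,\qquad T_{\rm prod}^t(e_i\otimes e_j)=(\lambda_i\lambda_j)^t\,e_i\otimes e_j .
$$

By linearity and continuity, $T_{\rm prod}^t(\phi\otimes\psi)=T^t\phi\otimes T^t\psi$.

The outcome model enters through the bounded function

$$
\theta(x,\tilde x):=\iint\ell(y,\tilde y)\,\mathrm d\mathbb P_{Y_0|X_0}(y|x)\,\mathrm d\mathbb P_{Y_0|X_0}(\tilde y|\tilde x).
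$$

The next two conditions are Assumptions 3 and 4 of Muandet et al. (2021).

**Assumption 2.** For some $\alpha\in[0,1]$ and $h\in L_2(P)$, we have $g=T^\alpha h$.

**Assumption 3.** For some $\beta\in[0,1]$ and $\eta\in L_2(P\otimes P)$, we have $\theta=T_{\rm prod}^\beta\eta$.

Part (a) of the next theorem is their main theorem. The proof is in Appendix B.3.

**Theorem 3 (Convergence rates).** *Let Assumptions 1–3 hold with $s:=\alpha+\beta\le1$. For all $n\ge1$ and $\varepsilon>0$,*

$$
\mathbb E\|\hat\mu-\mu\|_{\mathscr F}\le\frac{\kappa_k\kappa_\ell\,(1+\|g\|_2)}{2\sqrt{n\varepsilon}}+\frac{\kappa_\ell\|g\|_2}{\sqrt n}+\|\eta\|_2^{1/2}\,\|h\|_2\,\varepsilon^{s}. \tag{5}
$$

*Consequently, the following hold for every constant $c>0$.*

*(a) If $\varepsilon=c\,n^{-1/(1+\beta+\max(1-\alpha,\alpha))}$, then*

$$
\|\hat\mu-\mu\|_{\mathscr F}=O_p\Big(n^{-\frac{\alpha+\beta}{2(1+\beta+\max(1-\alpha,\alpha))}}\Big).
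$$

*(b) If $\varepsilon=c\,n^{-1/(1+2s)}$, then $\|\hat\mu-\mu\|_{\mathscr F}=O_p\big(n^{-s/(1+2s)}\big)$.*

**Remark 4.**

- For $s>0$, rate (b) is strictly faster than rate (a), because the denominator in (a) is at least $2+2s$. When $s=1$, rate (a) lies between $n^{-1/6}$ and $n^{-1/4}$, while rate (b) is $n^{-1/3}$.
- Muandet et al. (2021) leave open whether rate (a) is minimax optimal. Since $\|g\|_2\le\kappa_k^{2\alpha}\|h\|_2$, the bound (5) is uniform over any class of distributions on which $\|h\|_2$ and $\|\eta\|_2$ are bounded. Hence, for $s>0$, rate (a) is not minimax optimal over such a class.

For the causal reading, let $X$ be the covariate, $W\in\{0,1\}$ the treatment, and $Y_0^*$ the potential outcome without treatment. Then $(X_0,Y_0)$ has the law of $(X,Y_0^*)$ given $W=0$, and $X_1$ has the law of $X$ given $W=1$. Suppose that $Y_0^*$ is independent of $W$ given $X$. Since $Q\ll P$, the law of $Y_0^*$ given $X=x$ and $W=1$ is then $\mathbb P_{Y_0|X_0}(\cdot|x)$ for $Q$-almost every $x$. Thus (3) is the kernel mean $\mu_{Y_0^*|W=1}$ of $Y_0^*$ given $W=1$, as in Chernozhukov et al. (2013, Lemma 2.1).

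**Corollary 5.** *If $Y_0^*$ is independent of $W$ given $X$, then Theorems 1 and 3 hold with $\mu_{Y_0^*|W=1}$ in place of $\mu$.*

## 5. Discussion

The shorter proof gives sharper bounds because it keeps together two expressions that the original proof takes apart.

In the stochastic error, the original proof bounds operator deviations in operator norm and multiplies them by the RKHS norm of the regularized density ratio. That norm can diverge as $\varepsilon\to0$ when $\alpha<1/2$. Treating each product as a single sample mean requires only the $L_2$ norm, which is at most $\|g\|_2$.

In the approximation error, the original proof bounds separately two differences that are of first order in the regularization error $r$ of the density ratio. Their first-order parts cancel. What remains is the quadratic form $\langle\theta,r\otimes r\rangle_2$, and this improves the approximation error from $\varepsilon^{s/2}$ to $\varepsilon^s$.

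We prove no lower bound, and do not claim that rate (b) is optimal.

## Appendix A. Preliminaries to the Proofs

### A.1 The Integral Operator

Since $k$ is bounded and symmetric, $T$ is self-adjoint and Hilbert–Schmidt, hence compact. By (1),

$$
\langle T\phi,\phi\rangle_2=\big\|\mathbb E[\phi(X_0)k(\cdot,X_0)]\big\|_{\mathscr H}^2\in\big[0,\ \kappa_k^2\|\phi\|_2^2\big].
$$

If this quantity is zero, then $\langle\phi,v\rangle_2=0$ for all $v\in\mathscr H$, so $\phi=0$ by Assumption 1(ii). The spectral theorem therefore provides the basis $(e_i)$ of Section 4.2, with $0<\lambda_i\le\kappa_k^2$.

### A.2 Lemmas

The first lemma is deterministic. It says that if the numbers $f(x_i)/n$ nearly solve (4), then they are close to the weights.

**Lemma 6.** *For any $f\in\mathscr H$, define*

$$
\xi:=\frac1m\sum_{j=1}^m k(\cdot,x'_j)-\frac1n\sum_{i=1}^n f(x_i)\,k(\cdot,x_i)-\varepsilon f .
$$

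*Then $\sum_{i=1}^n|w_i-f(x_i)/n|\le\|\xi\|_{\mathscr H}/(2\sqrt\varepsilon)$.*

**Proof.** Put $d_i=w_i-f(x_i)/n$ and $u=\sum_i d_i\,k(\cdot,x_i)$. Then (4) reads $u(x_i)+n\varepsilon d_i=\xi(x_i)$. Multiply by $d_i$, sum over $i$, and use the reproducing property:

$$
n\varepsilon\sum_i d_i^2=\langle u,\xi\rangle_{\mathscr H}-\|u\|_{\mathscr H}^2\le\tfrac14\|\xi\|_{\mathscr H}^2 .
$$

The claim follows from $(\sum_i|d_i|)^2\le n\sum_i d_i^2$. ∎

The second lemma supplies an $f$ for which $\xi$ has mean zero.

**Lemma 7.** *Under Assumption 1, define*

$$
r:=\varepsilon(T+\varepsilon I)^{-1}g\in L_2(P),\qquad f:=\varepsilon^{-1}\,\mathbb E[r(X_0)k(\cdot,X_0)]\in\mathscr H .
$$

*Then $f=g-r$ in $L_2(P)$, $\|f\|_2\le\|g\|_2$, and*

$$
\varepsilon f=\mathbb E[k(\cdot,X_1)]-\mathbb E[f(X_0)k(\cdot,X_0)]. \tag{6}
$$

**Proof.** In $L_2(P)$ we have $f=\varepsilon^{-1}Tr=T(T+\varepsilon I)^{-1}g=g-r$, and $T(T+\varepsilon I)^{-1}$ has norm at most one. Substituting $r=g-f$ into the definition of $f$ and using $g\,\mathrm dP=\mathrm dQ$ gives (6). ∎

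## Appendix B. Proofs for Section 4

Let $r$ and $f$ be as in Lemma 7, and set $\mu_\varepsilon:=\mathbb E[f(X_0)\ell(\cdot,Y_0)]$. We split $\hat\mu-\mu$ into the stochastic error $\hat\mu-\mu_\varepsilon$ and the approximation error $\mu_\varepsilon-\mu$. By (3), $\mu=\mathbb E[g(X_0)\ell(\cdot,Y_0)]$, so

$$
\mu-\mu_\varepsilon=\mathbb E[r(X_0)\ell(\cdot,Y_0)]. \tag{7}
$$

### B.1 The Stochastic Error

**Proposition 8.** *Under Assumption 1,*

$$
\mathbb E\|\hat\mu-\mu_\varepsilon\|_{\mathscr F}\le\frac{\kappa_k\kappa_\ell\,(1+\|g\|_2)}{2\sqrt{n\varepsilon}}+\frac{\kappa_\ell\|g\|_2}{\sqrt n}.
$$

**Proof.** Replace each weight $w_i$ by $f(x_i)/n$. Since $\|\ell(\cdot,y_i)\|_{\mathscr F}\le\kappa_\ell$, Lemma 6 gives

$$
\|\hat\mu-\mu_\varepsilon\|_{\mathscr F}\le\frac{\kappa_\ell\|\xi\|_{\mathscr H}}{2\sqrt\varepsilon}+\Big\|\frac1n\sum_i f(x_i)\ell(\cdot,y_i)-\mu_\varepsilon\Big\|_{\mathscr F}.
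$$

The function $f$ is not random and $\|f\|_2\le\|g\|_2$, so by (2) the last term has expectation at most $\kappa_\ell\|g\|_2/\sqrt n$. By (6),

$$
\xi=\Big(\frac1m\sum_j k(\cdot,x'_j)-\mathbb E[k(\cdot,X_1)]\Big)-\Big(\frac1n\sum_i f(x_i)k(\cdot,x_i)-\mathbb E[f(X_0)k(\cdot,X_0)]\Big).
$$

Applying (2) to each bracket and using $m\ge n$ gives $\mathbb E\|\xi\|_{\mathscr H}\le\kappa_k(1+\|g\|_2)/\sqrt n$. ∎

### B.2 Proof of Theorem 1

The bound in Proposition 8 tends to zero because $n\varepsilon_n\to\infty$. By (7) and (1),

$$
\|\mu-\mu_\varepsilon\|_{\mathscr F}^2\le\kappa_\ell^2\|r\|_2^2=\kappa_\ell^2\sum_i\Big(\frac{\varepsilon}{\lambda_i+\varepsilon}\Big)^2\langle g,e_i\rangle_2^2 .
$$

Every $\lambda_i$ is positive, so this tends to zero as $\varepsilon\to0$ by dominated convergence. The triangle inequality gives convergence in mean, and Markov's inequality gives convergence in probability. ∎

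### B.3 Proof of Theorem 3

Apply the identity in (1) to (7) and condition on the two covariates. Assumption 3 and the Cauchy–Schwarz inequality then give

$$
\|\mu-\mu_\varepsilon\|_{\mathscr F}^2=\langle\theta,\,r\otimes r\rangle_2=\langle\eta,\,T^\beta r\otimes T^\beta r\rangle_2\le\|\eta\|_2\,\|T^\beta r\|_2^2 .
$$

By Assumption 2, $T^\beta r=\varepsilon(T+\varepsilon I)^{-1}T^sh$. Since $0\le s\le1$, we have $\lambda_i^s\varepsilon^{1-s}\le\lambda_i+\varepsilon$, and hence

$$
\|T^\beta r\|_2\le\sup_i\frac{\varepsilon\lambda_i^s}{\lambda_i+\varepsilon}\,\|h\|_2\le\varepsilon^s\|h\|_2 .
$$

Together with Proposition 8, this proves (5).

For $\varepsilon=c\,n^{-1/q}$, the three terms of (5) have orders $n^{-(q-1)/(2q)}$, $n^{-1/2}$ and $n^{-s/q}$. In case (a), $q=1+\beta+\max(1-\alpha,\alpha)\ge1+s$, so each term is $O(n^{-s/(2q)})$. In case (b), $q=1+2s$, so each term is $O(n^{-s/q})$. Markov's inequality turns these bounds into the stated rates. ∎
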